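# Generic partial subregularity of definable variational problems and the convergence of primal-dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Sard theorem on subspaces for subdifferentials and saddle point operators that are finite-dimensional and semi-algebraic, or more generally definable. If the right-hand side is generic within an arbitrary subspace $V$, then near every solution the $V$-component of the error is bounded by a multiple of the residual. In other words, partial subregularity in the sense of Valkonen holds, even when metric subregularity fails for all data in $V$. No convexity, uniqueness or constraint qualification is needed. The proof rests on an area estimate that is uniform over definable families. For definable composite problems whose convex parts have calm subdifferentials, we deduce the full primal-dual error bound after a generic linear perturbation of the objective alone. Hence primal-dual proximal splitting converges linearly for isotropic total variation denoising of generic images, and for semidefinite programs with arbitrary constraints and generic cost whenever a saddle point exists. For any definable convex problem with a saddle point and data generic in $V$, an anchored variant has squared error $O(1/N^2)$ on $V$.

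## 1 Introduction

How regular is an optimisation problem if only its data are typical? Consider, in finite dimensions,

$$\min_{x\in X}\max_{y\in Y}\; G(x)-\langle b,x\rangle+\langle Kx,y\rangle-F^*(y). \tag{1.1}$$

Its optimality conditions take the form $b\in H(\hat u)$ for a set-valued map $H$ on $U=X\times Y$. The usual route to fast convergence of algorithms is *metric subregularity*,

$$\operatorname{dist}(u,H^{-1}(b))\le\kappa\operatorname{dist}(b,H(u))\qquad(u\text{ near }\hat u). \tag{1.2}$$

Semi-algebraic problems always satisfy a Hölder version of (1.2). The exponent can be arbitrarily small, and so can the exponents of the resulting convergence rates [6].

Sard theorems give (1.2) itself when the right-hand side is generic in all of $U$ [11, 14]. This alters the model. In total variation denoising it replaces $F(Kx)$ by $F(Kx+q)$, which no longer promotes flat regions. In conic programming it moves the constraints. The actual data usually range over a proper subspace $V\subset U$, and all of $V$ may be exceptional.

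Valkonen [25] introduced *partial subregularity* and *partial strong submonotonicity* to study convergence on subspaces. For (1.1) he verified the latter in two special cases: the Lasso with solution zero, and anisotropic denoising without flat regions. We show that partial subregularity is the part of the Sard theorem that survives restriction to a subspace. If $P$ is the orthogonal projection onto $V$, then for definable problems and generic $b\in V$,

$$\|P(u-\hat u)\|\le\kappa\operatorname{dist}(b,H(u))\qquad(u\text{ near }\hat u). \tag{1.3}$$

The residual in (1.3) may point in any direction, including those in which nothing is generic. Even strong convexity on $V$ gives only the square root of the right-hand side.

The mechanism is visible when $H$ is an invertible symmetric matrix. The best $\kappa$ is $\|PH^{-1}\|$, which equals $\|H^{-1}P\|$. The latter is the largest speed at which the solution moves as $b$ moves in $V$, and a bounded solution cannot move fast for long. We extend this reciprocity to nonsmooth, degenerate problems with non-unique solutions.

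All problems below are finite-dimensional and, unless stated otherwise, definable. Our **main contributions** are:

- In Section 3 we prove an area estimate for approximate solutions (Theorem 3.4). It holds for *variational maps*, which include subdifferentials and, up to a sign, saddle point operators.
- In Section 4 we deduce (1.3) for data generic in any subspace or definable submanifold (Theorem 4.2). We show that this fails for polynomial monotone maps without a potential, and for non-definable $C^\infty$ convex functions.
- In Section 5 we obtain (1.2) for generic $b\in X$ when $\partial G$ and $\partial F$ are calm (Theorem 5.1). Here $K$ may be nonlinear, and no constraint qualification is assumed.
- In Section 6 we apply these results, for convex problems, to the primal-dual proximal splitting (PDPS) of Chambolle and Pock [7]. We also bound the expected error on $V$ for random data.

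Section 2 fixes the notation.

Generic regularity in optimisation goes back at least to Spingarn and Rockafellar [22]. Drusvyatskiy, Ioffe and Lewis [11] treat semi-algebraic composite problems by perturbing both objective and constraints. Bolte, Daniilidis and Lewis [3] perturb only a linear objective, in all directions, and obtain quadratic growth and an active manifold for the primal problem. Vaiter et al. [24] study the sensitivity of regularised estimators at almost every observation, with respect to that observation. None of these results bounds the error by an arbitrary primal-dual residual when the data are confined to a subspace.

The closest precedents that we know come from singularity theory. For analytic functions, the qualitative statement (1.3) is close to Teissier's idealistic Bertini theorem [23], and we claim no novelty for it in that case. It is also related to Verdier regularity [27], which is used in optimisation in [9]. Our proofs borrow two ideas of Yomdin [28]: the bound on near-critical values, and the passage to smooth functions through Taylor polynomials.

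Linear convergence of primal-dual methods is known under partial smoothness and nondegeneracy [19]. For semidefinite programs it is known under conditions such as strict complementarity at the limit [16, 17]. Our generic results need no condition on the multiplier to which the method converges. Under strong convexity on a subspace, Valkonen and Pock [26] obtain a mixed rate $O(1/N^2)+O(1/N)$ for the squared error there. For generic data and an anchored PDPS, we obtain $O(1/N^2)$ without strong convexity.

## 2 Notation

All spaces are Euclidean, and $n=\dim U$. We write $\langle e,S\rangle=\{\langle e,u\rangle\mid u\in S\}$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The symbol $\partial$ denotes the limiting subdifferential, which for convex functions is the usual one.

We fix an o-minimal structure on the real field and call its members *definable*. The reader may take this to mean semi-algebraic. A *definable family* is a family of sets or maps that is jointly definable in its parameter. We use the following standard facts [10].

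- **Closure and choice.** Sets described by first-order formulas in definable sets are definable. A definable family of non-empty sets has a definable selection.
- **Cell decomposition.** Given $k$, a definable set carrying a definable function splits into finitely many cells on which the function is $C^k$. Each cell is definably $C^k$-diffeomorphic to an open cube or a point. Fixing initial coordinates in a cell leaves a cell or the empty set.
- **Monotonicity.** In a definable family of real functions of one variable, each domain splits into a uniformly bounded number of points and intervals. On each interval the function is $C^1$ and monotone.
- **Curve selection.** Every point in the closure of a definable set is the endpoint of a continuous definable curve in that set.
- **Dimension.** Dimension does not increase under closure or definable maps. If all non-empty fibres of a definable map have dimension $k$, the dimension of its domain is $k$ plus that of its image.

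A property holds for *generic* $b$ in a definable manifold if it holds outside a definable subset of lower dimension. Such a subset is nowhere dense and has measure zero in the manifold.

Applying monotonicity to each coordinate gives the following.

**Lemma 2.1.** For a definable family of maps $\gamma$ from subsets of $\mathbb R$ into a Euclidean space, there is a constant $C$ such that $\int\|\gamma'\|\le CR$ whenever $\gamma$ takes its values in a ball of radius $R$.

## 3 Variational maps and an area estimate

We first isolate the property that replaces the symmetry of a matrix. We then prove the estimate on which the rest of the paper depends.

### 3.1 Variational maps

**Definition 3.1.** A definable map $H:U\rightrightarrows U$ is *variational* if there is a definable *potential* $f:\operatorname{dom}H\to\mathbb R$ such that every definable curve $(u(t),w(t))$ in $\operatorname{graph}H$ satisfies

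$$(f\circ u)'(t)=\langle w(t),u'(t)\rangle\quad\text{for all but finitely many }t. \tag{3.1}$$

In a *definable family of variational maps*, the potentials must also form a definable family.

This is the chain rule for the conservative fields of Bolte and Pauwels [5], without any requirement of closedness, boundedness or continuity.

**Lemma 3.2.**

(i) If $f$ is definable, proper and lower semicontinuous, then $\partial f$ is variational with potential $f$.

(ii) Sums and negatives of variational maps are variational. So is $x\mapsto\nabla K(x)^*H(K(x))$ when $H$ is variational and $K$ is definable and $C^1$.

*Proof.* (i) By the projection formula [4], $\operatorname{dom}f$ has a finite partition into definable $C^1$ manifolds on which $f$ is $C^1$. Moreover, every subgradient projects onto the tangent space as the gradient of the restriction. A definable curve is piecewise $C^1$ and lies piecewise in a single manifold, so (3.1) follows.

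(ii) Along a definable curve, choose the elements making up $w(t)$ definably and apply (3.1) to each. The potentials are $f_1+f_2$, $-f$ and $f\circ K$. ∎

The next lemma is known for subdifferentials [12].

**Lemma 3.3.** The graph of a variational map on $U$ has dimension at most $n$.

*Proof.* Decompose the graph into $C^2$ cells on which $(u,w)\mapsto f(u)$ is $C^2$. Every tangent vector to a cell is the velocity of a definable $C^1$ curve in it. Thus (3.1) and continuity give $df=\sum_i w_i\,du_i$ on the cell. The symplectic form $\sum_i dw_i\wedge du_i$ therefore vanishes on its tangent spaces, which consequently have dimension at most $n$. ∎

### 3.2 The area estimate

Define the set of approximate solutions

$$S(b;c,R,r):=\{u\mid \|u-c\|\le R,\ \|w-b\|\le r\text{ for some }w\in H(u)\}.$$

As $b$ travels along a curve, this set is thin on average in the direction of travel.

**Theorem 3.4.** Let $H$ range over a definable family of variational maps on $U$. Let $\beta:I\to U$ range over a definable family of $C^1$ curves on open intervals. There is a constant $C$, depending only on the two families, such that

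$$\int_I\big|\langle\beta'(s),S(\beta(s);c,R,r)\rangle\big|\,ds\le CRr\qquad(c\in U,\ R,r>0). \tag{3.2}$$

*Proof.* Let $\pi$ collect $c$, $R$, $r$ and the parameters of the two families. We make all choices definably in all variables, including $\pi$. The constants from Lemma 2.1 are then independent of $\pi$.

The set

$$\Sigma:=\{(\pi,s,u)\mid s\in I,\ u\in S(\beta(s);c,R,r)\}$$

is definable. Decompose it, with the coordinates in this order, into finitely many cells on which the potential $f$ is continuous. By subadditivity of measure, it suffices to prove (3.2) with $S$ replaced by the fibre $Z(s)$ of one cell over $(\pi,s)$. We discard those $s$ for which $Z(s)$ is empty. The remaining fibres are connected.

For each $u\in Z(s)$, choose $w(s,u)\in H(u)$ with $\|w(s,u)-\beta(s)\|\le r$. Put

$$\varphi_s(u):=f(u)-\langle\beta(s),u\rangle.$$

*Step 1: the oscillation of $\varphi_s$ on $Z(s)$ is at most $C_1Rr$.* Fix $s$. By continuity and connectedness, $\varphi_s(Z(s))$ is an interval. For $t$ in this interval, choose $u(t)\in Z(s)$ with $\varphi_s(u(t))=t$. By (3.1), for all but finitely many $t$,

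$$1=\langle w(s,u(t))-\beta(s),u'(t)\rangle\le r\|u'(t)\|.$$

Integrating in $t$ and using Lemma 2.1, we bound the length of the interval by $C_1Rr$. The constant is independent of $\pi$ and $s$.

*Step 2: differentiation along the curve.* Let $\ell(s)$ be the length of the bounded interval $\langle\beta'(s),Z(s)\rangle$. Choose $u_\pm(s)\in Z(s)$ with

$$\langle\beta'(s),u_+(s)-u_-(s)\rangle\ge\ell(s)/2.$$

Set $w_\pm(s):=w(s,u_\pm(s))$ and

$$g(s):=\varphi_s(u_+(s))-\varphi_s(u_-(s)).$$

Step 1 gives $|g|\le C_1Rr$. By (3.1), for all but finitely many $s$,

$$g'=\langle w_+-\beta,u_+'\rangle-\langle w_--\beta,u_-'\rangle-\langle\beta',u_+-u_-\rangle.$$

Consequently

$$\ell/2\le|g'|+r\|u_+'\|+r\|u_-'\|.$$

By Lemma 2.1, the integral of each term on the right is at most a constant times $Rr$. ∎

**Remark 3.5.** For a line $\beta(s)=b+se$, the left side of (3.2) is the area of the planar set of pairs $(s,\langle e,u\rangle)$ with $u\in S(b+se;c,R,r)$. All lines together form one definable family, so one constant serves for every line.

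## 4 Generic partial subregularity

We now turn the integral estimate into a pointwise one, and then test its hypotheses.

### 4.1 A Sard theorem on submanifolds

**Definition 4.1.** The *subspace of subregularity* $W(b)$ of $H$ consists of those $e\in U$ with the following property. For every $\hat u\in H^{-1}(b)$ there are $\kappa,\delta>0$ such that

$$|\langle e,u-\hat u\rangle|\le\kappa\|w-b\|\qquad(\|u-\hat u\|\le\delta,\ w\in H(u)).$$

This is a linear subspace that depends definably on $b$. The inclusion $V\subset W(b)$ says exactly that (1.3) holds at every solution.

**Theorem 4.2.** Let $H:U\rightrightarrows U$ be variational, and let $B\subset U$ be a definable $C^1$ submanifold. Then the tangent space $T_bB$ is contained in $W(b)$ for generic $b\in B$.

In particular, for any subspace $V$, any $b_0\in U$ and generic $b\in b_0+V$, the estimate (1.3) holds at every $\hat u\in H^{-1}(b)$.

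*Proof.* Let $d=\dim B$, which we may assume positive. The set $E$ of points where the inclusion fails is definable. Suppose that $\dim E=d$. Then there is a definable $C^1$ embedding $\beta:(0,1)^d\to E$.

For $j=1,\dots,d$ and integers $R\ge1$, put

$$m_j(\sigma,R,r):=\big|\langle\partial_j\beta(\sigma),S(\beta(\sigma);0,R,r)\rangle\big|.$$

This function is definable, being a sum of boundedly many interval lengths. Theorem 3.4 for the coordinate curves of $\beta$, together with Fubini's theorem, gives

$$\int_{(0,1)^d}m_j(\sigma,R,r)\,d\sigma\le CRr.$$

By Fatou's lemma along $r=1/k$, there is a $\sigma$ such that

$$\liminf_{r\downarrow0}m_j(\sigma,R,r)/r<\infty\quad\text{for all }j\text{ and }R.$$

By monotonicity, each of these lower limits is a limit.

Set $b=\beta(\sigma)$ and $e=\partial_j\beta(\sigma)$. Let $\hat u\in H^{-1}(b)$, and take an integer $R>\|\hat u\|$. There is a $\kappa>0$ such that

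$$|\langle e,S(b;0,R,r)\rangle|\le\kappa r \tag{4.1}$$

for all small $r>0$. Since $S$ increases with $r$, this also holds for $r=0$.

We claim that $|\langle e,u-\hat u\rangle|\le\kappa\|w-b\|$ for all $(u,w)\in\operatorname{graph}H$ near $(\hat u,b)$. Otherwise, curve selection gives a continuous definable curve $(u(t),w(t))$ in the graph that starts at $(\hat u,b)$ and violates the inequality for $t>0$. For small $t$, the function $r(t):=\|w(t)-b\|$ is nondecreasing. Hence

$$u([0,t])\subset S(b;0,R,r(t)).$$

The set measured in (4.1) therefore contains the interval between $\langle e,\hat u\rangle$ and $\langle e,u(t)\rangle$. This gives $|\langle e,u(t)-\hat u\rangle|\le\kappa r(t)$, a contradiction.

The claim covers all $w$ within some distance $\delta$ of $b$. For the other $w$, the same inequality holds once $\|e\|\|u-\hat u\|\le\kappa\delta$. Thus $\partial_j\beta(\sigma)\in W(b)$ for every $j$. These vectors span $T_bB$, which contradicts $b\in E$. ∎

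**Corollary 4.3.** If $H$ is variational, then $\{b\mid\dim W(b)\le k\}$ has dimension at most $k$.

*Proof.* Otherwise this definable set contains a definable $C^1$ manifold of dimension $k+1$, contrary to Theorem 4.2. ∎

For subdifferentials, the case $k=n-1$ is the known generic strong subregularity [11]. The other cases limit how much regularity can be lost within its exceptional set.

**Remark 4.4.** In the terminology of [25], (1.3) implies $(\kappa^2I,P)$-subregularity. If $PH^{-1}(b)$ is a singleton, (1.3) is equivalent to $(P,\kappa^2I,I)$-partial subregularity. Since (1.3) makes $P$ locally constant on $H^{-1}(b)$, the singleton condition holds generically whenever the solution set is non-empty and convex.

### 4.2 Examples: the limits of the theorem

In the next three examples, $U=\mathbb R^2$ and $V=\mathbb R\times\{0\}$. The first shows that neither the subspace nor the exponent in (1.3) can be improved.

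**Example 4.5 (Only partial regularity).** Let $H=\nabla f$, where $f(x,y)=x^2/2+(y-x)^{2k}/(2k)$ and $k\ge2$. Then $W((b,0))=V$ for every $b$, and $H$ is not metrically subregular at the solution.

*Verification.* The solution is $(b,b)$. With $q=(y-x)^{2k-1}$, the residual is $(x-b-q,q)$, so (1.3) holds. On the curve $x=b+q$, both the residual and the error in $x$ equal $|q|$. The error in $y$ is of order $|q|^{1/(2k-1)}$. ∎

Monotonicity cannot replace the potential.

**Example 4.6 (No potential).** For $k\ge1$, the polynomial map

$$H(x,y)=\big(x-y^{k+1},\,(k+1)y^{2k+1}\big)$$

is maximal monotone, but (1.3) fails for every right-hand side in $V$.

*Verification.* The symmetric part of the Jacobian has diagonal entries $1$ and $(k+1)(2k+1)y^{2k}$, and off-diagonal entry $-(k+1)y^k/2$. It is positive semidefinite. The solution for $(b,0)$ is $(b,0)$. At $(b+y^{k+1},y)$, the error in $x$ is $|y|^{k+1}$, while the residual is $(k+1)|y|^{2k+1}$. ∎

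Nor can smoothness and convexity replace definability.

**Example 4.7 (No definability).** There is a $C^\infty$ function $f$, with $f-x^2/4$ convex, for which $H=\nabla f$ violates (1.3) for every right-hand side in $V$. There is also a $C^2$ function of this kind that violates every Hölder version of (1.3) with exponent $\theta>1/2$.

*Verification.* For $j\ge6$, take in the two cases respectively

$$\nu_j=16^{\lfloor j/2\rfloor},\ \ a_j=2^{-j^2},\qquad\text{and}\qquad \nu_j=2^{\lfloor j/2\rfloor^2},\ \ a_j=8^{-j}\nu_j^{-2}.$$

In both cases $\nu_{2i}=\nu_{2i+1}$, $a_j\nu_j^2\le1/4$ and $a_{j+1}\le a_j/8$.

Choose smooth $\chi,\eta:\mathbb R\to[0,1]$ as follows. The function $\chi$ is supported in $(3/4,3/2)$ and equals $1$ near $1$. The function $\eta$ is supported in $(1/2,2)$ and equals $1$ on $[3/4,3/2]$. Let $c$ bound $|\chi'|$ and $|\chi''|$. Define

$$f(x,y)=\frac{x^2}2+\psi(y)+\sum_j a_j\chi(2^jy)\sin(\nu_jx+j\pi/2),$$

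where $\psi=0$ on $(-\infty,0]$ and $\psi''(y)=(c+c^2)\sum_j4^ja_j\eta(2^jy)$. Termwise differentiation shows that $f$ is $C^\infty$ in the first case and $C^2$ in the second.

The supports of the functions $\chi(2^j\,\cdot)$ are disjoint. On the $j$th support,

$$f_{xx}\ge3/4,\qquad f_{xy}^2\le c^24^ja_j/4,\qquad f_{yy}\ge c^24^ja_j.$$

Elsewhere the Hessian is $\operatorname{diag}(1,\psi'')$. Thus $f-x^2/4$ is convex. Also $\nabla f(b,0)=(b,0)$ for every $b$.

Fix $b$, and let $x_j$ solve $x+a_j\nu_j\cos(\nu_jx+j\pi/2)=b$. The points $(x_j,2^{-j})$ tend to $(b,0)$, and their residuals are $\psi'(2^{-j})=O(2^ja_j)$.

For at least one $j$ in each pair $\{2i,2i+1\}$, we have $|\cos(\nu_jb+j\pi/2)|\ge1/\sqrt2$. Since $\nu_j|x_j-b|\le1/4$, these indices satisfy $|x_j-b|\ge a_j\nu_j/4$. Finally, $a_j\nu_j/(2^ja_j)^\theta\to\infty$ for $\theta=1$ in the first case, and for every $\theta>1/2$ in the second. ∎

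### 4.3 Example: nonconvex descent methods

The quantity to which the data couple need not be linear in the unknown.

**Example 4.8 (Nonlinear least squares).** Let $\Phi:X\to Y$ be definable and $C^1$. Let $g$ be definable, proper and lower semicontinuous, and put

$$E_b(x)=\tfrac12\|\Phi(x)-b\|^2+g(x).$$

For generic $b\in Y$, every critical point $\hat x$ has a neighbourhood on which

$$\|\Phi(x)-\Phi(\hat x)\|\le\kappa\operatorname{dist}(0,\partial E_b(x)). \tag{4.2}$$

For such $b$, suppose that a sequence satisfies, for some $a,a'>0$,

$$E_b(x^{i+1})+a\|x^{i+1}-x^i\|^2\le E_b(x^i),\qquad \operatorname{dist}(0,\partial E_b(x^{i+1}))\le a'\|x^{i+1}-x^i\|.$$

If $(x^i,E_b(x^i))$ has a cluster point of the form $(\hat x,E_b(\hat x))$, then

$$\sum_i\|\Phi(x^i)-\Phi(\hat x)\|<\infty.$$

The averaged predictions therefore converge at the rate $O(1/N)$, whatever the Łojasiewicz exponent.

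*Verification.* Put $f=g+\frac12\|\Phi\|^2$. For $z=\Phi(x)$, define

$$H(x,z)=\{(w-\nabla\Phi(x)^*v,\,v)\mid w\in\partial f(x),\ v\in Y\},$$

and let $H(x,z)=\emptyset$ otherwise. Along a definable curve in the graph we have $z'=\nabla\Phi(x)x'$, so the terms containing $v$ cancel in (3.1). Thus $H$ is variational with potential $f(x)$.

Moreover, $(w,b)\in H(x,\Phi(x))$ exactly when $w\in\partial E_b(x)$. Theorem 4.2 with $V=\{0\}\times Y$ gives (4.2).

By [1, Theorem 2.9], a sequence with the stated properties converges to the critical point $\hat x$ and has finite length. By (4.2), the terms of the series are eventually at most $\kappa a'\|x^i-x^{i-1}\|$. ∎

## 5 Relationship between partial and full subregularity

In this section $G$ and $F$ are definable, convex, proper and lower semicontinuous, and $K:X\to Y$ is definable and $C^2$. We identify $b\in X$ with $(b,0)\in U=X\times Y$.

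The primal-dual optimality conditions for minimising $G(x)+F(K(x))-\langle b,x\rangle$ are $b\in H(u)$, where

$$H(x,y):=\begin{pmatrix}\partial G(x)+\nabla K(x)^*y\\ \partial F^*(y)-K(x)\end{pmatrix}. \tag{5.1}$$

Let $J(x,y):=(x,-y)$. By Lemma 3.2, $JH$ is variational with potential $G(x)+\langle K(x),y\rangle-F^*(y)$. For $b\in X$, the maps $H$ and $JH$ have the same solutions, the same residual norms and the same sets $S$. Theorems 3.4 and 4.2 therefore apply to $H$ for data in $X$.

### 5.1 An error bound without a constraint qualification

We call $\partial G$ *calm* if, for every $(\hat x,\hat g)$ in its graph, there is a $c$ such that

$$\operatorname{dist}(g,\partial G(\hat x))\le c\|x-\hat x\|$$

for all $(x,g)$ in the graph near $(\hat x,\hat g)$. The next theorem derives subregularity of $H$ from this property of $G$ and $F$ separately.

**Theorem 5.1.** Under the assumptions of this section, suppose that $\partial G$ and $\partial F$ are calm. Then for generic $b\in X$ and every $\hat u=(\hat x,\hat y)\in H^{-1}(b)$, there is a $\kappa$ such that

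$$\|x-\hat x\|+\operatorname{dist}(u,H^{-1}(b))\le\kappa\operatorname{dist}(b,H(u))\qquad(u=(x,y)\text{ near }\hat u). \tag{5.2}$$

The first part of the proof is a dimension count as in [11, 12]. The last part combines calmness with a relative interior condition, as in [8, 29]. Theorem 4.2 supplies the primal estimate that connects them.

*Proof.* The map $\Gamma(x):=\partial G(x)+\nabla K(x)^*\partial F(K(x))$ is variational and has convex values. By Lemma 3.3, its graph has dimension at most $\dim X$.

For non-empty $\Gamma(x)$, the set $\Gamma(x)\setminus\operatorname{ri}\Gamma(x)$ has smaller dimension than $\Gamma(x)$. Partitioning $X$ according to these dimensions shows that

$$\{(x,b)\mid b\in\Gamma(x)\setminus\operatorname{ri}\Gamma(x)\}$$

has dimension less than $\dim X$. So does its projection onto the second factor. Thus generic $b$ satisfies

$$b\in\Gamma(x)\implies b\in\operatorname{ri}\Gamma(x)\qquad(x\in X). \tag{5.3}$$

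Fix $b$ satisfying (5.3) and the conclusion of Theorem 4.2 for $V=X$. For $\hat u\in H^{-1}(b)$, define

$$Q:=\partial G(\hat x)\times\partial F(K(\hat x)),\qquad L:=\{(g,y)\mid g+\nabla K(\hat x)^*y=b\}.$$

The set $\Gamma(\hat x)$ is a linear image of $Q$, and linear maps commute with relative interiors. Hence (5.3) gives $L\cap\operatorname{ri}Q\ne\emptyset$. By [2], this implies that on bounded sets

$$\operatorname{dist}(\cdot,Q\cap L)\le c\,\big(\operatorname{dist}(\cdot,Q)+\operatorname{dist}(\cdot,L)\big). \tag{5.4}$$

Let $u$ be near $\hat u$ and $(b+w_1,w_2)\in H(u)$. Put $r=\|(w_1,w_2)\|$. We may assume that $r$ is small, since otherwise the required bound is immediate. Theorem 4.2 gives $\|x-\hat x\|=O(r)$. We have

$$g:=b+w_1-\nabla K(x)^*y\in\partial G(x),\qquad y\in\partial F(K(x)+w_2).$$

The point $g$ is near $b-\nabla K(\hat x)^*\hat y\in\partial G(\hat x)$, and $y$ is near $\hat y\in\partial F(K(\hat x))$. Calmness therefore gives $\operatorname{dist}((g,y),Q)=O(r)$. Also

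$$g+\nabla K(\hat x)^*y-b=w_1+(\nabla K(\hat x)-\nabla K(x))^*y=O(r),$$

so $\operatorname{dist}((g,y),L)=O(r)$.

By (5.4), there is a pair $(g',y')\in Q\cap L$ with $\|y-y'\|=O(r)$. Since $(\hat x,y')\in H^{-1}(b)$, this proves (5.2). ∎

Calmness cannot be dropped. The choice $G(x)=x^2/2$, $K=0$, $F^*(y)=y^4/4$ gives $H(x,y)=(x,y^3)$, which is not subregular for any $b\in X$.

### 5.2 Examples

**Example 5.2 (Calm subdifferentials).** The following functions have calm subdifferentials: convex piecewise linear-quadratic functions, the Euclidean norm, the indicator of the positive semidefinite cone, and separable sums of positive multiples of these.

*Verification.* The first case is Robinson's theorem that polyhedral multifunctions are calm [21]. The norm is smooth away from zero, and its subdifferential at zero contains all its subgradients.

The normal cone to the semidefinite cone at $\hat Z$ is $\{\Lambda\preceq0\mid\hat Z\Lambda=0\}$. If $\Lambda$ is normal at $Z$, then $\|\hat Z\Lambda\|\le\|\Lambda\|\|Z-\hat Z\|$. Let $\Pi$ project onto $\ker\hat Z$. Then $\Pi\Lambda\Pi$ is normal at $\hat Z$, and it differs from $\Lambda$ by $O(\|\hat Z\Lambda\|)$. Separable sums are immediate. ∎

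**Example 5.3 (Degenerate nonlinear programs).** Consider a nonlinear program with definable $C^2$ objective and constraints. After a generic linear perturbation of the objective, (5.2) holds at every Karush–Kuhn–Tucker pair. The constraints may be redundant or include complementarity conditions. Error bounds of this type rule out the critical multipliers that slow down Newton-type methods [15].

*Verification.* Take $G=0$, and let $K$ list the objective and the constraint functions. Then $F$ is polyhedral, so Theorem 5.1 applies. ∎

## 6 Primal-dual methods

We return to (1.1). Thus $K$ is linear, while $G$ and $F$ are definable, convex, proper and lower semicontinuous. The map $H$ in (5.1) is then maximal monotone. Let $V\subset X$ be a subspace with orthonormal basis $e_1,\dots,e_d$ and orthogonal projection $P$, and let $b_0\in X$.

### 6.1 Saddle-point problems

We first give estimates that apply to any algorithm.

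**Corollary 6.1.** For generic $b\in b_0+V$, all solutions $(\hat x,\hat y)$ have the same $P\hat x$. If $(u^N)$ is bounded and $\operatorname{dist}(b,H(u^N))\le r_N$ with $0<r_N\to0$, then

$$\|P(x^N-\hat x)\|=O(r_N).$$

*Proof.* Uniqueness of $P\hat x$ follows from Remark 4.4. If $\|P(x^N-\hat x)\|/r_N\to\infty$ along a subsequence, pass to a further subsequence on which $u^N$ converges. Its limit is a solution because the graph of $H$ is closed. This contradicts Theorem 4.2. ∎

The area estimate also gives a non-asymptotic bound. Define

$$\omega(b;c,R,r):=\sup\{\|P(x-x')\|\mid u,u'\in S(b;c,R,r)\},$$

with value zero if $S$ is empty. This bounds the error on $V$ of every $r$-approximate solution in the ball, provided the ball contains a solution.

**Theorem 6.2.** Let $b=b_0+\sum_j\xi_je_j$, where the $\xi_j$ are independent random variables with densities bounded by $\phi$. Then

$$\mathbb E\,\omega(b;c,R,r)\le C\phi Rr\qquad(c\in U,\ R,r>0).$$

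The constant $C$ depends only on $G$ and $F$. In particular, it is independent of $K$, $V$ and $b_0$.

*Proof.* Let $u,u'\in S(b;c,R,r)$, with corresponding $w\in H(u)$ and $w'\in H(u')$. Put $\lambda=R/r$, and let $z_t$ traverse the segment from $u+\lambda w$ to $u'+\lambda w'$. This segment has length at most $4R$. Set

$$u_t=(I+\lambda H)^{-1}z_t,\qquad w_t=(z_t-u_t)/\lambda\in H(u_t).$$

The resolvent and its complement are nonexpansive. Thus $u_t$ is a continuous path from $u$ to $u'$ in $S(b;c,5R,5r)$. It follows that

$$\omega(b;c,R,r)\le\sum_{j=1}^d|\langle e_j,S(b;c,5R,5r)\rangle|. \tag{6.1}$$

As $K$ ranges over all matrices, the maps $JH$ form one definable family of variational maps. In the $j$th term of (6.1), integrate first over $\xi_j$ and apply Theorem 3.4 to the family of all lines. Summing the $d\le n$ terms proves the claim. ∎

Uniformity over families also lets us treat smooth terms that are not definable. By Example 4.7, the exponent $\theta=1$ cannot be included in the next result.

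**Proposition 6.3.** Replace $G$ by $G+h$, where $h:X\to\mathbb R$ is any convex $C^\infty$ function. Then for almost every $b\in b_0+V$, all $R>0$ and all $\theta<1$,

$$\omega(b;0,R,r)=O(r^\theta)\qquad(r\downarrow0).$$

*Proof.* It suffices to treat a fixed integer $R$ and a fixed rational $\theta\in(0,1)$. Choose an integer $k$ with $1-(n-1)/k>\theta$.

For $r\le1$, cover the ball of radius $5R$ by $O(\delta^{-n})$ balls of radius $\delta=r^{1/k}$. On each ball, replacing $h$ by its Taylor polynomial of degree $k$ changes residuals by $O(r)$. After the sign change $J$, all the resulting maps belong to one definable family of variational maps.

By Theorem 3.4, each ball contributes $O(\delta r)$ to the integral of a term of (6.1) along the corresponding line. Hence $\omega(b;0,R,r)$ has a measurable majorant $m(b,r)$ whose integral over any fixed cube in $b_0+V$ is $O(r^{1-(n-1)/k})$.

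Therefore $\sum_i2^{i\theta}m(b,2^{-i})$ is finite almost everywhere. Since $\omega$ increases with $r$, the claim follows. ∎

### 6.2 The primal-dual proximal splitting

Choose $\tau,\sigma>0$ with $\tau\sigma\|K\|^2<1$. One PDPS step $T(x,y)=(x^+,y^+)$ is

$$x^+=\operatorname{prox}_{\tau G}(x-\tau K^*y+\tau b),\qquad y^+=\operatorname{prox}_{\sigma F^*}\big(y+\sigma K(2x^+-x)\big).$$

As observed in [13], this is a preconditioned proximal point step:

$$b+M(u-Tu)\in H(Tu),\qquad M:=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}\succ0. \tag{6.2}$$

Thus $T$ is firmly nonexpansive in the norm $\|u\|_M=\langle Mu,u\rangle^{1/2}$. Its iterates converge to a solution whenever one exists.

**Theorem 6.4.** Suppose that $\partial G$ and $\partial F$ are calm. For generic $b\in X$, if (1.1) has a saddle point, then the iterates $u^{i+1}=Tu^i$ converge R-linearly to a saddle point. This holds for every starting point and all admissible step lengths.

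*Proof.* Write $d_i=\operatorname{dist}_M(u^i,H^{-1}(b))$, and let $\hat u$ be the limit of the iterates. Theorem 5.1 at $\hat u$ and (6.2) give $d_{i+1}\le c\|u^{i+1}-u^i\|_M$ for large $i$. Firm nonexpansiveness gives

$$d_{i+1}^2+\|u^{i+1}-u^i\|_M^2\le d_i^2.$$

Hence $(1+c^{-2})d_{i+1}^2\le d_i^2$ for large $i$. The distance to each solution is nonincreasing, so $\|u^i-\hat u\|_M\le2d_i$. ∎

Without calmness, or for a proper subspace $V$, we use Halpern's anchoring:

$$v^{i+1}=\frac{v^0+(i+1)Tv^i}{i+2},\qquad u^N=(x^N,y^N):=Tv^N. \tag{6.3}$$

**Theorem 6.5.** For generic $b\in b_0+V$, if (1.1) has a saddle point, then (6.3) satisfies

$$\|P(x^N-\hat x)\|^2=O(1/N^2)$$

from every starting point.

Now fix $v^0$ and $D>0$, and let $b$ be random as in Theorem 6.2. Let $A_D$ be the event that some solution satisfies $\|v^0-\hat u\|_M\le D$. Then

$$\mathbb E\big[\mathbf 1_{A_D}\|P(x^N-\hat x)\|\big]\le\frac{C\phi\,(\|M\|\|M^{-1}\|)^{1/2}D^2}{N+1}\qquad(N\ge0),$$

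where $C$ depends only on $G$ and $F$.

*Proof.* Let $\hat u$ be a solution with $\|v^0-\hat u\|_M\le D$. By induction, $\|v^i-\hat u\|_M\le D$ for all $i$, and hence $\|u^N-\hat u\|_M\le D$. Lieder's estimate [20] for nonexpansive maps states that

$$\|v^N-Tv^N\|_M\le\frac{2D}{N+1}.$$

By (6.2), both $u^N$ and $\hat u$ lie in $S(b;v^0,R,r)$ for

$$R=2D\|M^{-1}\|^{1/2},\qquad r=\frac{2D\|M\|^{1/2}}{N+1}.$$

Corollary 6.1 gives the first claim, and Theorem 6.2 gives the second. ∎

The method (6.3) does not need to know $V$.

### 6.3 Application examples

**Example 6.6 (Total variation denoising).** For any matrices $K_j$ and any $\alpha>0$, consider

$$\min_x\ \tfrac12\|x-b\|^2+\alpha\sum_j\|K_jx\|.$$

For generic $b$, the PDPS converges linearly. This includes isotropic total variation, with arbitrarily many flat regions and non-unique dual solutions.

*Verification.* Take $G=\frac12\|\cdot\|^2$, and let $F$ be the sum of norms. Both subdifferentials are calm by Example 5.2. A saddle point exists because the objective is coercive and both functions are finite. Apply Theorem 6.4. ∎

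**Example 6.7 (Semidefinite programming).** Fix any linear constraints $KZ=a$ on a matrix $Z\succeq0$. For a generic cost, the PDPS converges linearly whenever a saddle point exists.

In a lifted relaxation, the cost may be confined to a subspace $V$. For a generic cost in $V$ admitting a saddle point, (6.3) computes the $V$-component of the solution with error $O(1/N)$. The exponent does not depend on the singularity degree.

*Verification.* Let $G$ and $F$ be the indicators of the semidefinite cone and of $\{a\}$. Apply Example 5.2 and Theorems 6.4 and 6.5. ∎

**Example 6.8 (Inverse problems and auxiliary variables).** Let $A$ and $B$ be any matrices, and let $F_0$ be a definable norm. For generic data $z$, the method (6.3) for

$$\min_x\ \tfrac12\|Ax-z\|^2+F_0(Bx)$$

satisfies $\|A(x^N-\hat x)\|^2=O(1/N^2)$. In total generalised variation denoising, $x$ consists of an image and an auxiliary vector field, and $A$ selects the image. The estimate then concerns the whole denoised image.

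*Verification.* Take $G=0$, $K=(A,B)$, $F(p,q)=\frac12\|p\|^2+F_0(q)$ and $b=A^*z$. The objective is coercive modulo $\ker A\cap\ker B$, and $F$ is finite, so a saddle point exists.

The map $z\mapsto A^*z$ is onto $V=\operatorname{ran}A^*$, so the exceptional values of $b$ come from a lower-dimensional set of $z$. Since $A=AP$, Theorem 6.5 applies. ∎

**Example 6.9 (Denoising without calmness).** Let $G=\frac12\|\cdot\|^2$, and let $F$ be definable, convex and globally Lipschitz. Apply $N$ steps of FISTA, followed by $N$ steps of FISTA-G [18], to the dual objective

$$\Psi(y)=\tfrac12\|b-K^*y\|^2+F^*(y).$$

Let $y^N$ be the final proximal gradient point, and put $x^N=b-K^*y^N$. For generic $b$,

$$\|x^N-\hat x\|^2=O(1/N^4).$$

The standard accelerated guarantee, valid for all $b$, is $O(1/N^2)$ [7].

*Verification.* By [18], $\operatorname{dist}(0,\partial\Psi(y^N))=O(1/N^2)$. This distance equals $\operatorname{dist}(b,H(x^N,y^N))$. The points $(x^N,y^N)$ are bounded because $\operatorname{dom}F^*$ is bounded. Apply Corollary 6.1 with $V=X$. ∎

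## 7 Conclusions

A finite-dimensional definable problem with a potential is generically subregular in the directions in which its data vary. The examples show that neither definability nor the potential can be omitted, and that no further directions need be regular. When the data range over the whole primal space and the convex parts have calm subdifferentials, partial subregularity upgrades to the full error bound. For convex problems with a saddle point, the PDPS then converges linearly.

The results have two main limitations. They do not decide whether a particular datum is exceptional. In addition, the constant in Theorem 3.4 comes from cell decomposition. Although it is independent of the parameters of a family, we give no bound on its growth with the dimension. Estimating it for structured imaging models would make Theorem 6.5 a practical complexity bound.
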